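\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{stA}{Statement A}
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ba}{\bm\alpha}
\newcommand{\bb}{\bm\beta}
\newcommand{\bg}{\bm\gamma}
\newcommand{\bd}{\bm\delta}
\newcommand{\Dp}{\mathcal D_+}
\newcommand{\Ep}{\mathcal E_+}
\newcommand{\dom}{\trianglerighteq}

\begin{document}

\title{Ordering random extremes of dependent Kumaraswamy generalized samples:
counterexamples and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_{N_1:N_1}$ and $Y_{N_2:N_2}$ be the maxima of two Kumaraswamy generalized samples with
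Archimedean copulas and random sizes independent of the observations. The main theorem of Das and
Balakrishnan (2025) asserts that $X_{N_1:N_1}\geq_{st}Y_{N_2:N_2}$ under conditions that include weak
supermajorization, a log-concave generator and $N_1\leq_{st}N_2$. We show that it is false as stated.
We prove the same conclusion under weak submajorization, a log-convex generator and
$N_1\geq_{st}N_2$, when the first shape parameters decrease along the sample, the second ones
increase, and the remaining hypotheses are kept. Exact counterexamples show that none of these changes
can be omitted. The proof uses one integral identity and summation by parts, and needs no criterion for
Schur-convexity.
\end{abstract}

\noindent\textbf{Keywords:} Usual stochastic order; Kumaraswamy generalized family; Archimedean copula;
random sample size.

\section{Introduction}

Let $X_1,X_2,\ldots$ be lifetimes of which only the first $N$ are observed, where $N$ is random and
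independent of the lifetimes. Write $X_{N:N}$ and $X_{1:N}$ for the largest and the smallest
observation. Shaked and Wong (1997) compared such extremes for independent and identically distributed
observations, and Kundu et al.\ (2024) did so for non-identical ones.

Given a baseline distribution function $G$ and shape parameters $\alpha,\gamma>0$, we write
$X\sim\text{Kw-G}(\alpha,\gamma;G)$ if
\[
P(X\leq x)=1-\bigl(1-G^{\alpha}(x)\bigr)^{\gamma}.
\]
This is the Kumaraswamy generalized family of Cordeiro and de Castro (2011). Minima of independent
samples from it were ordered by Kundu and Chowdhury (2018). Das and Balakrishnan (2025) took samples
$X_i\sim\text{Kw-G}(\alpha_i,\gamma_i;G)$ and $Y_i\sim\text{Kw-G}(\beta_i,\delta_i;H)$ with Archimedean
generators $\psi_1,\psi_2$ and random sizes $N_1,N_2$. Their leading result, Theorem~3.1 of the arXiv
version (to which all our references are made), is the following. The notation is explained in
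Section~2.

\begin{stA}
Suppose that $\ba,\bb$ both lie in $\Ep$ or both lie in $\Dp$, that $\bg=\bd\geq\bm1_n$ and $G\leq H$,
that $\phi_2\circ\psi_1$ is super-additive, and that one of $\psi_1,\psi_2$ is log-concave. If
$\ba\succeq^w\bb$ and $N_1\leq_{st}N_2$, then $X_{N_1:N_1}\geq_{st}Y_{N_2:N_2}$.
\end{stA}

\emph{Statement A is false, so it cannot be proved at its stated strength.} Take independent samples of
size two with uniform baselines, $\bg=\bd=\ba=(1,1)$ and $\bb=(2,2)$. All the hypotheses hold, but the
two maxima have distribution functions $x^2$ and $x^4$ on $(0,1)$, and so are ordered the other way.

In this article, we give a short proof of a corrected statement, Theorem~\ref{main}. It keeps the
conclusion, the two baselines, the two generators, the unequal $\gamma_i\geq1$ and the random sizes. It
makes five changes to the hypotheses:
\begin{itemize}
\item[(a)] $\ba\succeq^w\bb$ becomes $\ba\succeq_w\bb$;
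\item[(b)] $N_1\leq_{st}N_2$ becomes $N_1\geq_{st}N_2$;
\item[(c)] log-concavity becomes log-convexity;
\item[(d)] $\bg$ is required to lie in $\Ep$;
\item[(e)] of the two arrangements of $\ba,\bb$, only $\Dp$ is kept.
\end{itemize}
If any one change is left out and the other four are made, the statement is still false.

The closest earlier results concern fixed sample sizes. Fang et al.\ (2016) treated maxima under
proportional reversed hazards, which is the case $\bg=\bm1_n$, and minima under proportional hazards.
Torrado (2026, Propositions 3.3 and 3.7) treated marginals from a general one-parameter family. Her
results cover Theorem~\ref{main} when $N_1=N_2=n$, $\psi_1$ is log-convex and the $\gamma_i$ are equal,
and the idea of using convexity of the inverse generator composed with the marginal is found there. Arab
et al.\ (2026, Theorem 3.3) give a related criterion. These arguments use symmetry in the parameters,
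which is lost when the $\gamma_i$ differ. For that case, Das and Balakrishnan (2025) differentiate the
copula and invoke a monotonicity lemma of Balakrishnan et al.\ (2015), a Schur-convexity criterion on
ordered cones, and a theorem on weak majorization.

Our proof uses none of these tools. One integral identity gives all the monotonicity needed of the
marginals. Supporting lines and summation by parts then compare the maxima of the first $m$ observations
for every $m$ at once, which is what a random size requires. This last device is not ours: it is the
classical proof of the Tomi\'c--Weyl inequality (for that inequality, see Marshall et al., 2011, and
Niculescu and Popovici, 2006).

Section~2 contains the notation and one lemma. Section~3 contains the corrected theorem, the
counterexamples, and corrections of the three companion theorems on the usual stochastic order.
Section~4 gives two applications, and Section~5 concludes. Monotonicity is always meant in the weak
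sense.

\section{Preliminaries}

We write $X\geq_{st}Y$ if $P(X\leq x)\leq P(Y\leq x)$ for all $x$. Equivalently, $Ef(X)\leq Ef(Y)$ for
every bounded decreasing $f$. Let $\Dp$ and $\Ep$ be the sets of vectors in $(0,\infty)^n$ with
decreasing and with increasing coordinates, and let $\bm1_n=(1,\ldots,1)$. For vectors taken in their
given order, define
\[
\bm a\dom\bm b\quad\Longleftrightarrow\quad
\sum_{i=1}^m a_i\geq\sum_{i=1}^m b_i\ \text{ for }m=1,\ldots,n.
\]
Weak submajorization $\bm a\succeq_w\bm b$ means that $\bm a\dom\bm b$ after both vectors are sorted
decreasingly. Weak supermajorization $\bm a\succeq^w\bm b$ means that $\bm b\dom\bm a$ after both are
sorted increasingly. When the totals are equal, the two relations coincide and are called majorization,
$\bm a\succeq^m\bm b$. With $D_k=d_1+\cdots+d_k$, summation by parts gives
$\sum_{i\leq m}c_id_i=c_mD_m+\sum_{k<m}(c_k-c_{k+1})D_k$. Hence
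\begin{equation}\label{abel}
c_1\geq\cdots\geq c_n\geq0\ \text{ and }\ \bm d\dom\bm0
\quad\Longrightarrow\quad(c_1d_1,\ldots,c_nd_n)\dom\bm0.
\end{equation}

A generator is a continuous, decreasing, convex function $\psi:[0,\infty)\to[0,1]$, with $\psi(0)=1$
and $\psi(\infty)=0$, such that
\[
C_\psi(v_1,\ldots,v_m)=\psi\bigl(\phi(v_1)+\cdots+\phi(v_m)\bigr),\qquad
\phi(v)=\inf\{z\geq0:\psi(z)\leq v\},
\]
is a copula for $m\leq n$. It is strictly decreasing where it is positive. The function
$\kappa(y)=\phi(e^{-y})$, $y\geq0$, is therefore the continuous increasing inverse of $-\ln\psi$. In
particular, $\kappa$ is convex if $\psi$ is log-convex, and concave if $\psi$ is log-concave.

If $\phi_2\circ\psi_1$ is super-additive, then
$\phi_2\bigl(\psi_1(\sum_i\phi_1(v_i))\bigr)\geq\sum_i\phi_2(v_i)$. Applying $\psi_2$ gives the known
comparison (Li and Fang, 2015, Lemma A.1)
\begin{equation}\label{cop}
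C_{\psi_1}\leq C_{\psi_2}.
\end{equation}

\begin{lemma}\label{lem}
Let $\phi_2\circ\psi_1$ be super-additive and let one of $\psi_1,\psi_2$ be log-convex. If
$\bm a\in(0,\infty)^n$, $\bm b\in\Dp$ and $\bm a\dom\bm b$, then
\[
C_{\psi_1}(e^{-a_1},\ldots,e^{-a_m})\leq C_{\psi_2}(e^{-b_1},\ldots,e^{-b_m}),\qquad m=1,\ldots,n.
\]
\end{lemma}

\begin{proof}
By \eqref{cop}, it suffices to prove this with the log-convex generator $\psi$ on both sides. Its
$\kappa$ is increasing and convex, so $\kappa(a_i)-\kappa(b_i)\geq\kappa'_+(b_i)(a_i-b_i)$, and the
right derivatives $\kappa'_+(b_i)$ are nonnegative and decrease with $i$. By \eqref{abel},
$\sum_{i\leq m}\kappa(a_i)\geq\sum_{i\leq m}\kappa(b_i)$. Now apply the decreasing function $\psi$.
\end{proof}

\section{Main results}

We work in the model of Das and Balakrishnan (2025).

\begin{assumption}\label{ass}
For $i=1,\ldots,n$, $X_i\sim\text{\rm Kw-G}(\alpha_i,\gamma_i;G)$ and
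$Y_i\sim\text{\rm Kw-G}(\beta_i,\delta_i;H)$. The two samples have copulas $C_{\psi_1},C_{\psi_2}$ in
statements on maxima, and survival copulas $C_{\psi_1},C_{\psi_2}$ in statements on minima. The sizes
$N_1,N_2$ take values in $\{1,\ldots,n\}$, and each is independent of its sample.
\end{assumption}

The first theorem is the corrected form of Statement A.

\begin{theorem}\label{main}
Under Assumption~\ref{ass}, suppose that $\bb\in\Dp$, $\bg=\bd\in\Ep$, $\bg\geq\bm1_n$ and $G\leq H$.
Let $\phi_2\circ\psi_1$ be super-additive, let one of $\psi_1,\psi_2$ be log-convex, and let
$N_1\geq_{st}N_2$. If $\ba\dom\bb$, and in particular if $\ba\in\Dp$ and $\ba\succeq_w\bb$, then
\[
X_{N_1:N_1}\geq_{st}Y_{N_2:N_2}.
\]
\end{theorem}

\begin{proof}
Fix $x$, and put $p_m=P(X_{m:m}\leq x)$ and $q_m=P(Y_{m:m}\leq x)$. It suffices to show that
$p_m\leq q_m$ for every $m$, because $q_m$ decreases with $m$ and so
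\begin{equation}\label{mix}
P(X_{N_1:N_1}\leq x)=Ep_{N_1}\leq Eq_{N_1}\leq Eq_{N_2}=P(Y_{N_2:N_2}\leq x).
\end{equation}
Replacing $H$ by $G$ can only lower $q_m$, so let $H=G$. If $G(x)$ is $0$ or $1$, then $p_m=q_m$.
Otherwise write $G(x)=e^{-t}$ with $t>0$. Then $P(X_i\leq x)=e^{-a_i}$ and $P(Y_i\leq x)=e^{-b_i}$,
where
\[
a_i=\Lambda_{\gamma_i}(\alpha_it),\qquad b_i=\Lambda_{\gamma_i}(\beta_it),\qquad
\Lambda_\gamma(s)=-\ln\bigl\{1-(1-e^{-s})^\gamma\bigr\}.
\]
With $w=1-e^{-s}$, we have
\begin{equation}\label{key}
\frac1{\Lambda_\gamma'(s)}=\frac{1-w^\gamma}{\gamma w^{\gamma-1}(1-w)}
=\int_0^1\Bigl(1+\frac r{e^s-1}\Bigr)^{\gamma-1}dr.
\end{equation}
Thus, for $\gamma\geq1$, the derivative $\Lambda'_\gamma(s)$ is positive, increasing in $s$ and
decreasing in $\gamma$. By its definition, so is $\Lambda_\gamma(s)$. As $\bb\in\Dp$ and $\bg\in\Ep$,
both $b_i$ and $c_i=t\Lambda'_{\gamma_i}(\beta_it)$ are positive and decrease with $i$. Convexity of
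$\Lambda_{\gamma_i}$ gives $a_i-b_i\geq c_i(\alpha_i-\beta_i)$, so $\bm a\dom\bm b$ by \eqref{abel}.
Lemma~\ref{lem} now gives $p_m\leq q_m$.
\end{proof}

\begin{remark}
The function $\Lambda'_\gamma$ is the hazard rate of the generalized exponential distribution. Its
monotonicity properties are known (Gupta and Kundu, 1999; Balakrishnan et al., 2015), and \eqref{key}
serves to display them together.
\end{remark}

\begin{remark}
The bound $p_m\leq q_m$ involves only the first $m$ coordinates. Theorem~\ref{main} therefore holds, with
the same proof, for infinite sequences and unbounded $N_1,N_2$. When $N_1=n$, it also holds for the
opposite arrangement $\ba,\bb\in\Ep$, $\bg\in\Dp$ with $\ba\succeq_w\bb$: reversing the labels gives
$X_{n:n}\geq_{st}Y_{n:n}$, and $Y_{n:n}\geq Y_{N_2:N_2}$.
\end{remark}

We next show that each of the changes (a)--(e) is needed.

\begin{counterexample}\label{cex}
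Let $n=2$, let $G=H$ be continuous, and put $u=G(x)$. Let $\bd=\bg$ and $\psi_1=\psi_2=\psi$. In all
rows but (c), take $\psi(z)=e^{-z}$, which gives independence and is both log-concave and log-convex. In
row (c), take the Gumbel--Barnett generator $\psi(z)=\exp(1-e^z)$. It is log-concave, it is convex since
$\psi''=(e^{2z}-e^z)\psi$, and $C_\psi(v_1,v_2)=v_1v_2\exp(-\ln v_1\ln v_2)$. In both cases
$\phi_2\circ\psi_1$ is the identity. Let $U$ be uniform on $\{1,2\}$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccccccc}
\toprule
&$\ba$&$\bb$&$\bg$&$N_1$&$N_2$&$P(X_{N_1:N_1}\leq x)$&$P(Y_{N_2:N_2}\leq x)$\\
\midrule
(a)&$(1,1)$&$(2,2)$&$(1,1)$&$2$&$2$&$u^2$&$u^4$\\
(b)&$(1,1)$&$(1,1)$&$(1,1)$&$1$&$2$&$u$&$u^2$\\
(c)&$(3,1)$&$(2,2)$&$(1,1)$&$2$&$2$&$u^4e^{-3(\ln u)^2}$&$u^4e^{-4(\ln u)^2}$\\
(d)&$(3,1)$&$(2,2)$&$(2,1)$&$2$&$2$&$u^4(2-u^3)$&$u^4(2-u^2)$\\
(e)&$(1,3)$&$(2,2)$&$(1,1)$&$U$&$U$&$(u+u^4)/2$&$(u^2+u^4)/2$\\
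\bottomrule
\end{tabular}
\end{center}
Every row satisfies the hypotheses of Statement A. It also satisfies the hypotheses obtained by making
the four changes other than the one that labels it. Yet in every row the first probability strictly
exceeds the second for all $0<u<1$.
\end{counterexample}

\begin{remark}
Two signs go wrong in the argument given for Statement A. For a decreasing Schur-convex function
$\mathcal L$, the relation $\ba\succeq^w\bb$ yields $\mathcal L(\ba)\geq\mathcal L(\bb)$, whereas the
opposite inequality is needed. Also, $p_m$ decreases with $m$, so $N_1\leq_{st}N_2$ yields
$Ep_{N_1}\geq Ep_{N_2}$. The second error may be a misprint, since the sizes in the numerical examples of
Das and Balakrishnan (2025) satisfy $N_1\geq_{st}N_2$. However, four rows of the table have identically
distributed sizes.
\end{remark}

\begin{remark}
Let the observations be independent, with $\bg=\bd$ and $G=H$ continuous. As $u=G(x)\downarrow0$, we
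have $p_m/q_m\sim u^{\sum_{i\leq m}(\alpha_i-\beta_i)}$. Hence $\ba\dom\bb$ is necessary if the
conclusion of Theorem~\ref{main} is to hold for all $N_1\geq_{st}N_2$. The condition $\bg\geq\bm1_n$
cannot be dropped either. For $\ba=(3,1)$, $\bb=(2,2)$ and $\bg=(\frac12,\frac12)$, the ratio
$(1-p_2)/(1-q_2)$ tends to $(\sqrt3+1)/(2\sqrt2)<1$ as $u\uparrow1$.
\end{remark}

Row (c) does not depend on a special choice of copula. For a common generator, log-convexity is forced
already by samples of size two.

\begin{theorem}\label{char}
Under Assumption~\ref{ass}, let $n=2$, $\bg=\bd=(1,1)$ and $\psi_1=\psi_2=\psi$, and let $G=H$ be
continuous. If $X_{2:2}\geq_{st}Y_{2:2}$ for all $\ba,\bb\in\Dp$ with $\ba\succeq^m\bb$, then $\psi$ is
log-convex.
\end{theorem}

\begin{proof}
For $a\geq b>0$, take $\ba=(a,b)$, $\bb=\frac{a+b}2\bm1_2$ and $G(x)=e^{-1}$. The hypothesis gives
\begin{equation}\label{mid}
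\psi\bigl(\kappa(a)+\kappa(b)\bigr)\leq\psi\bigl(2\kappa(\tfrac{a+b}2)\bigr).
\end{equation}
Letting $b\downarrow0$, we get $\psi(2\kappa(a/2))\geq e^{-a}>0$. If $\psi$ had a first zero $z_0$, then
$\kappa(a/2)\to z_0>0$ as $a\to\infty$, contradicting this bound. So $\psi$ is positive and strictly
decreasing, and \eqref{mid} says that the continuous function $\kappa$ is midpoint convex. Hence $\kappa$
is convex and its inverse $-\ln\psi$ is concave.
\end{proof}

Log-concavity, weak supermajorization and $N_1\leq_{st}N_2$ do lead to a comparison in the following
setting, but it runs in the opposite direction. For fixed sizes, compare Torrado (2026, Remark 3.6).

\begin{theorem}\label{mirror}
Under Assumption~\ref{ass}, suppose that $\ba,\bb\in\Ep$, $\bg=\bd=\gamma\bm1_n$ with $0<\gamma\leq1$,
and $G\geq H$. Let $\phi_1\circ\psi_2$ be super-additive and let one of $\psi_1,\psi_2$ be log-concave.
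If $\ba\succeq^w\bb$ and $N_1\leq_{st}N_2$, then $X_{N_1:N_1}\leq_{st}Y_{N_2:N_2}$.
\end{theorem}

\begin{proof}
We show that $p_m\geq q_m$ for every $m$, after which \eqref{mix} holds with its inequalities reversed.
Since $G\geq H$ and $C_{\psi_1}\geq C_{\psi_2}$, we may take $H(x)=G(x)=e^{-t}$ with $t>0$, and use the
log-concave generator $\psi$ for both samples. By \eqref{key}, $\Lambda_\gamma$ is concave, so
$g(y)=\kappa(\Lambda_\gamma(yt))$ is increasing and concave. Thus
$g(\beta_i)-g(\alpha_i)\geq g'_+(\beta_i)(\beta_i-\alpha_i)$, with slopes that are nonnegative and
decrease with $i$. As $\bb\dom\ba$, \eqref{abel} gives
$p_m=\psi(\sum_{i\leq m}g(\alpha_i))\geq\psi(\sum_{i\leq m}g(\beta_i))=q_m$.
\end{proof}

In particular, when $\ba,\bb\in\Ep$, $\bg=\bm1_n$, $G=H$ and $\psi_1=\psi_2$, the hypotheses of
Statement A always imply the reverse of the order it asserts.

Theorems 3.2--3.4 of Das and Balakrishnan (2025) also fail as stated. Take independent uniform
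observations with all shape parameters equal to one. With $(N_1,N_2)=(2,1)$, their Theorem 3.2 would give
$X_{2:2}\leq_{st}Y_1$. With $(N_1,N_2)=(1,2)$, their Theorems 3.3 and 3.4 would give
$X_1\leq_{st}Y_{1:2}$. Part (i) below replaces the first of these theorems, and part (ii) replaces the
other two.

\begin{theorem}\label{comp}
Under Assumption~\ref{ass}, let $\phi_2\circ\psi_1$ be super-additive, let one of $\psi_1,\psi_2$ be
log-convex, and let $N_1\geq_{st}N_2$.
\begin{itemize}
\item[\rm(i)] If $G\leq H$, $\ba=\bb\in\Dp$, $\bg,\bd\in\Ep$ and $\bg\succeq^w\bd$, then
$X_{N_1:N_1}\geq_{st}Y_{N_2:N_2}$.
\item[\rm(ii)] If $G\geq H$, $\ba,\bb\in\Ep$, $\bg,\bd\in\Dp$, $\ba\succeq^w\bb$ and $\bg\succeq_w\bd$,
then $X_{1:N_1}\leq_{st}Y_{1:N_2}$.
\end{itemize}
\end{theorem}

\begin{proof}
In (i), let $p_m,q_m$ be as before. In (ii), let $p_m=P(X_{1:m}>x)$ and $q_m=P(Y_{1:m}>x)$. In both
cases $q_m$ decreases with $m$, and replacing $H$ by $G$ can only lower it. As in the proof of
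Theorem~\ref{main}, it suffices to prove $p_m\leq q_m$ when $H(x)=G(x)=e^{-t}$ with $t>0$. Let
$\ell(s)=-\ln(1-e^{-s})$. This function is positive, decreasing and convex, with $\ell'(s)=-1/(e^s-1)$.
Put $\lambda_i=\ell(\alpha_it)$.

(i) The marginal distribution functions at $x$ are $e^{-a_i}$ and $e^{-b_i}$, where
$a_i=\ell(\gamma_i\lambda_i)$ and $b_i=\ell(\delta_i\lambda_i)$. By convexity,
\[
a_i-b_i\geq c_i(\delta_i-\gamma_i),\qquad
c_i=\frac{\lambda_i}{e^{\delta_i\lambda_i}-1}=\Bigl(\int_0^{\delta_i}e^{r\lambda_i}\,dr\Bigr)^{-1}.
\]
Here $\bd\dom\bg$. Since $\lambda_i$ and $\delta_i$ increase with $i$, both $b_i$ and $c_i$ decrease.

(ii) The marginal survival functions at $x$ are $e^{-a_i}$ and $e^{-b_i}$, where
$a_i=\gamma_i\lambda_i$ and $b_i=\delta_i\ell(\beta_it)$. By convexity,
\[
a_i-b_i\geq\lambda_i(\gamma_i-\delta_i)+c_i(\beta_i-\alpha_i),\qquad
c_i=\frac{\delta_it}{e^{\beta_it}-1}.
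\]
Here $\bg\dom\bd$ and $\bb\dom\ba$, and $b_i$, $\lambda_i$ and $c_i$ all decrease with $i$.

In both cases \eqref{abel} gives $\bm a\dom\bm b$, and Lemma~\ref{lem} gives $p_m\leq q_m$.
\end{proof}

\section{Applications}

The corrected theorems give explicit bounds in the two settings considered by Das and Balakrishnan
(2025). Below, $\psi$ is a log-convex generator, such as a Gumbel generator or a Clayton generator with
positive parameter. The size $N\leq n$ is independent of the sample, and $\bar\alpha,\bar\gamma$ are the
arithmetic means of the coordinates of $\ba,\bg$.

\subsection{Biostatistics}

Suppose that relapse occurs once all of $N$ latent cells have been activated. Let the activation times
$X_i\sim\text{Kw-G}(\alpha_i,\gamma;G)$ have copula $C_\psi$, with $\ba\in\Dp$ and $\gamma\geq1$. Since
$\ba\dom\bar\alpha\bm1_n$, Theorem~\ref{main} bounds the probability of relapse by time $x$:
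\[
P(X_{N:N}\leq x)\leq E\,\psi\Bigl(N\phi\bigl(1-(1-G^{\bar\alpha}(x))^\gamma\bigr)\Bigr).
\]

\subsection{Transportation theory}

Suppose that a shipment travels safely until the first of its $N$ defective units fails. Let the failure
distances $X_i\sim\text{Kw-G}(\alpha_i,\gamma_i;G)$ have survival copula $C_\psi$, with $\ba\in\Ep$ and
$\bg\in\Dp$. Theorem~\ref{comp}(ii), applied with $\bb=\bar\alpha\bm1_n$ and $\bd=\bar\gamma\bm1_n$,
bounds the probability of covering a distance $x$ safely:
\[
P(X_{1:N}>x)\leq E\,\psi\Bigl(N\phi\bigl((1-G^{\bar\alpha}(x))^{\bar\gamma}\bigr)\Bigr).
\]

\section{Concluding remarks}

Statement A is false, and what we have proved is its conclusion under the corrected hypotheses of
Theorem~\ref{main}. Counterexample~\ref{cex} shows that none of the five corrections can be omitted. The
proof rests on the identity \eqref{key} and two uses of summation by parts, one for the marginals and one
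for the copula. We make no claim about the results of Das and Balakrishnan (2025) on the hazard rate,
reversed hazard rate, dispersive and likelihood ratio orders.

\end{document}
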